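\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\hel}{\mathsf h}
\newcommand{\sD}{\mathsf D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\essinf}{\operatorname*{ess\,inf}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Sharp Iteration Complexity of Wasserstein Policy Gradient\\ in Accuracy, Dimension and Horizon}
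\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein policy gradient (WPG) improves a policy by applying, at every state, a Langevin step driven by the current soft Q-function. For entropy-regularized discounted Markov decision processes with actions in $\R^d$, Zhu, Gao and Li proved that WPG with step size $\eta$ converges globally up to an error $O(d\eta/(1-\gamma)^2)$, and that it reaches accuracy $\varepsilon$ in $O(d/((1-\gamma)^3\varepsilon))$ iterations. For the same algorithm and under the same assumptions, we reduce the error to $O(d\eta^2/(1-\gamma))$ and the iteration count to $O(\sqrt{d/((1-\gamma)\varepsilon)})$, plus a burn-in of $\widetilde O(\sqrt{d/(1-\gamma)})$. In these statements the condition number, the temperature and the initial value gap are held fixed. A lower bound valid for every step-size schedule shows that the exponents of $\varepsilon$, $d$ and $1-\gamma$ are all optimal. The proof rests on a nonlinear Bellman comparison that loses no factor $1-\gamma$, and on a multi-step analysis in which the motion of the Gibbs target is paid for by the value improvement that causes it. The comparison also removes the factor $1-\gamma$ from the global rate of the continuous-time flow.
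\end{abstract}

\section{Introduction}\label{sec:intro}

Policy gradient methods differ in the geometry they place on policies. With continuous actions, the geometry of optimal transport is attractive because it updates a policy by moving sampled actions \cite{zhang2018,pfau2025}. Consider a Markov decision process (MDP) with discount factor $\gamma$, actions in $\R^d$ and entropy temperature $\tau$, and let $Q^\pi$ be the soft Q-function of a policy $\pi$. Steepest ascent in this geometry is the flow
\begin{equation}\label{eq:WPGF}\tag{\texttt{WPGF}}
\partial_t\pi_t=-\diver_a(\pi_t\nabla_aQ^{\pi_t})+\tau\Delta_a\pi_t .
\end{equation}
Its explicit discretization is Wasserstein policy gradient (WPG):
\begin{equation}\label{eq:WPG}\tag{\texttt{WPG}}
\pi_{k+1}(\cdot\mid s)=\Bigl(\bigl(\mathrm{Id}+\eta_k\nabla_aQ^{\pi_k}(s,\cdot)\bigr)_\#\pi_k(\cdot\mid s)\Bigr)*\mathcal N(0,2\tau\eta_kI_d).
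\end{equation}

Zhu, Gao and Li \cite{ZGL} proved that both dynamics converge globally on general state spaces. Let $\alpha$ be a log-Sobolev constant of the Gibbs policies $\propto e^{Q^\pi/\tau}$, let $L$ be a Lipschitz constant of the drift, and put $\kappa=L/(\tau\alpha)$. Their rate for the flow is $2\tau\alpha(1-\gamma)$. For \eqref{eq:WPG} they obtain an error of first order in the step size, and an iteration complexity of order $\kappa^2d\tau/((1-\gamma)^3\varepsilon)$ for the value gap in the sup norm. As far as we know, these are the best global guarantees available for \eqref{eq:WPG}, and no matching lower bound is known. We therefore ask:
\begin{quote}\itshape
How many iterations does \eqref{eq:WPG} need, as a function of the accuracy, the action dimension and the horizon $(1-\gamma)^{-1}$?
\end{quote}

Two obstacles stand in the way of a sharp answer. First, the Bellman residual can be smaller than the value gap by a factor $1-\gamma$, so a direct comparison of the two loses this factor. Second, the drift is only Lipschitz, and the discretization error is of second order only because of cancellations over many steps. During those steps the Gibbs target moves, and Bellman evaluation can amplify each error by $(1-\gamma)^{-1}$ before feeding it back into the drift.

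Other analyses of Wasserstein policy optimization treat the flow on finite state spaces \cite{SZ}, an implicit proximal update \cite{WPPG}, or linear-quadratic control \cite{LQ}. The local theorems of \cite[Section~6]{ZGL} remove $1-\gamma$ from the rate, but in a neighborhood of radius $O((1-\gamma)^2)$, and their discretization error is still of first order. A global rate free of $1-\gamma$ is known for the Fisher--Rao flow \cite{FR}, through a Bregman structure that WPG lacks.

When the target is fixed, \eqref{eq:WPG} is the unadjusted Langevin algorithm. The interpolation method gives a first-order error in Kullback--Leibler (KL) divergence \cite{VW,CELSZ}, and a Lipschitz Hessian gives a second-order error \cite{MFWB}. For strongly log-concave targets, Pedrotti and Whalley \cite{PW} obtained the corresponding sharp Wasserstein bias with no third derivative, using a discrete Poisson equation. Xin and Zhang \cite{XZ} combined a Poisson equation with Bochner's identity for a nonsmooth variant. We use both ideas in an auxiliary fixed-target estimate. Our contribution concerns the Bellman feedback, which is absent from sampling.

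\paragraph{Contributions.} All results use only the assumptions of \cite{ZGL}.
\begin{itemize}
\item \emph{Second-order global convergence.} From any admissible initial policy, \eqref{eq:WPG} converges geometrically up to an error $O(\tau\kappa dL^2\eta^2/(1-\gamma))$. The rate contains no factor $1-\gamma$, and step sizes of order $\sqrt{(1-\gamma)/d}$ are allowed, up to logarithms (Theorem~\ref{thm:main}).
\item \emph{Sharp complexity.} With diminishing step sizes, $O(\kappa^{3/2}\sqrt{d\tau/((1-\gamma)\varepsilon)})$ iterations suffice after a burn-in independent of $\varepsilon$ (Corollary~\ref{cor:complexity}). No schedule improves the dependence on $\varepsilon$, $d$ or $1-\gamma$ (Theorem~\ref{thm:lower}).
\item \emph{Horizon-free Bellman estimates.} We prove a nonlinear comparison between the residual and the value gap (Lemma~\ref{lem:comparison}) and a bound on the drift change caused by a value change (Lemma~\ref{lem:feedback}). As a by-product, the flow converges globally at rate $2\tau\alpha$ (Theorem~\ref{thm:flow}).
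\end{itemize}
We do not improve the worst-case bound on $\alpha$, which can itself depend exponentially on the horizon. Our statements about sharpness are for bounded $\kappa$ and bounded initial gap.

\paragraph{Organization.} Section~\ref{sec:model} fixes the model and lists what we take from \cite{ZGL}. Section~\ref{sec:bellman} proves the two Bellman estimates. Sections~\ref{sec:flow} and~\ref{sec:discrete} treat the flow and the discrete update, and Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app:euler} contains the fixed-target estimate. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

\section{Model Setup and Known Results}\label{sec:model}

\subsection{MDP Setup and Standing Assumptions}

The state space is standard Borel with a $\sigma$-finite measure $\mathfrak m$, and statewise statements hold $\mathfrak m$-a.e. The transition kernel is $P(\dd s'\mid s,a)=p(s'\mid s,a)\mathfrak m(\dd s')$, and $\gamma\in(0,1)$. Fix $\beta,\tau>0$ and let $\rho_\beta=\mathcal N(0,(\tau/\beta)I_d)$. The class $\Pi$ of admissible policies consists of the jointly measurable densities $\pi_s=\pi(\cdot\mid s)$ with $\esssup_s\KL(\pi_s\,\|\,\rho_\beta)<\infty$. Such densities have finite second moments. The value of $\pi\in\Pi$ is the bounded function
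\[
V^\pi(s)=\E_{s,\pi}\sum_{n\ge0}\gamma^n\Bigl(r(s_n,a_n)-\frac\beta2|a_n|^2-\tau\log\pi(a_n\mid s_n)\Bigr).
\]

\begin{assumption}[Boundedness and initialization]\label{ass:base}
The reward $r$ is measurable and takes values in an interval of finite length $\Delta_r$, and $\pi_0\in\Pi$.
\end{assumption}

\begin{assumption}[Action regularity]\label{ass:smooth}
The reward is $C^1$ in $a$, with $\nabla_ar$ bounded and $L_r$-Lipschitz in $a$. The density $p$ is jointly measurable and $C^1$ in $a$ for a.e.\ $s'$, and uniformly in $s,a,\bar a$,
\[
\|\nabla_ap(\cdot\mid s,a)\|_{L^1(\mathfrak m)}\le G_p,\qquad
\|\nabla_ap(\cdot\mid s,a)-\nabla_ap(\cdot\mid s,\bar a)\|_{L^1(\mathfrak m)}\le L_p|a-\bar a|.
\]
\end{assumption}
Both assumptions are in force throughout.

\subsection{Soft Bellman Operators}

For bounded $V$, write $(PV)(s,a)=\int V(s')P(\dd s'\mid s,a)$ and
\[
Q_V=r-\frac\beta2|a|^2+\gamma PV,\qquad T^\star V=\tau\log\int e^{Q_V/\tau}\,\dd a,\qquad P^\pi V=\int(PV)\,\pi\,\dd a .
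\]
Set $Q^\pi=Q_{V^\pi}$, and let $p^\pi_s\propto e^{Q^\pi(s,\cdot)/\tau}$ be the Gibbs policy of $\pi$. The optimal value $V^\star$ is the fixed point of $T^\star$, and $\pi^\star$ is the optimal policy. We measure error by $E^\pi=\|V^\star-V^\pi\|_\infty$ and abbreviate $E_k=E^{\pi_k}$ and $E(t)=E^{\pi_t}$. The resolvent
\[
U^\pi:=(I-\gamma P^\pi)^{-1}=\sum_{n\ge0}\gamma^n(P^\pi)^n
\]
is a positive operator with $U^\pi1=(1-\gamma)^{-1}$ and $U^\pi f\ge f$ for $f\ge0$.

A density $\rho$ satisfies the log-Sobolev inequality $\LSI(\alpha)$ if $\mathcal I(\nu\,\|\,\rho)\ge2\alpha\KL(\nu\,\|\,\rho)$ for all $\nu$, where $\mathcal I$ is the relative Fisher information. The squared Hellinger distance is $\hel^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2\le\KL(\mu\,\|\,\nu)$. Divergences between policies are functions of the state.

We use the following facts from \cite[Lemmas 1--4 and 6, Theorem 1]{ZGL}. Let $\pi,\nu\in\Pi$.
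\begin{enumerate}
\item[(F1)] $V^\pi\le T^\star V^\pi\le V^\star$, \ $T^\star V^\pi-V^\pi=\tau\KL(\pi\,\|\,p^\pi)$, \ and \ $\tau\KL(\pi\,\|\,\pi^\star)\le E^\pi$.
\item[(F2)] $(I-\gamma P^\nu)(V^\nu-V^\pi)=\tau\KL(\pi\,\|\,p^\pi)-\tau\KL(\nu\,\|\,p^\pi)$.
\item[(F3)] For bounded $V$, $\nabla_aPV=\int V\nabla_ap\,\dd\mathfrak m$. Suppose that $V^\pi$ takes values in an interval of length $\Delta_v$, and put $\Omega=(\Delta_r+\gamma\Delta_v)/\tau$. Then $|\log(p^\pi/\rho_\beta)|\le\Omega$, the law $p^\pi_s$ satisfies $\LSI(\beta e^{-\Omega}/\tau)$, and $\nabla_aQ^\pi$ is $(\beta+L_r+\frac\gamma2L_p\Delta_v)$-Lipschitz in $a$.
\item[(F4)] Equation \eqref{eq:WPGF} has a unique weak solution whose KL divergence from $\rho_\beta$ is bounded over states and finite time intervals. Its value $V_t$ is nondecreasing in $t\ge0$ and locally Lipschitz in the sup norm for $t>0$. For a.e.\ $t$, statewise, $\dot V_t=\tau^2U^{\pi_t}\mathcal I(\pi_t\,\|\,p^{\pi_t})$.
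\end{enumerate}

Dividing $r$ and $\beta$ by $\tau$, and multiplying time and step sizes by $\tau$, gives a problem at temperature $1$ with the same policies. Values and drifts are divided by $\tau$, and log-Sobolev constants do not change. \emph{We therefore take $\tau=1$ in all lemmas and propositions and in the proofs of the upper bounds.}

\section{Horizon-Free Bellman Estimates}\label{sec:bellman}

This section proves two estimates in which the resolvent, although of norm $(1-\gamma)^{-1}$, is handled without loss in the horizon.

\subsection{A Nonlinear Bellman Comparison}

The global analysis of \cite{ZGL} bounds the resolvent below by the identity. We keep the resolvent and construct a subsolution from a convex function of the value gap. Define
\[
\varphi(M):=\max\{(1-\gamma)M,\ 1-e^{-M}\},\qquad\text{so that}\qquad \tfrac12\min\{M,1\}\le\varphi(M)\le M .
\]

\begin{lemma}[Nonlinear Bellman comparison]\label{lem:comparison}
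Let $\pi,\nu\in\Pi$, let $\underline V$ be bounded with $\underline V\le T^\star\underline V$, and suppose that $W:=(\underline V-V^\pi)_+\le M$. Put $H=\KL(\pi\,\|\,p^\pi)$ and $H'=\KL(\nu\,\|\,p^\pi)$.
\begin{enumerate}
\item[(i)] For $\theta\in(0,1)$, the function
\[
\Phi(x):=\theta\log\frac{1-(1-\theta)e^{-M}}{1-(1-\theta)e^{x-M}},\qquad 0\le x\le M,
\]
is convex, with $\Phi(0)=0$ and $0\le\Phi'\le1-\theta$, and
\begin{equation}\label{eq:comparison}
\Phi(W)\le U^\nu\bigl[(1-\theta)H+\theta H'\bigr].
\end{equation}
\item[(ii)] For every $\vartheta\in[0,1]$, \ $W-\vartheta\,U^\nu\max\{H,H'\}\le M-\vartheta\varphi(M)/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (i).} We have $\Phi'(x)=\theta y/(1-y)$ with $y=(1-\theta)e^{x-M}\le1-\theta$, which gives the properties of $\Phi$. Fix $s$, and set $f=\gamma(PW)(s,\cdot)$ and $z=\log\int e^f\,\dd p^\pi_s$. Both take values in $[0,\gamma M]$. By the definition of $p^\pi$ and (F1),
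\[
z\ge\log\int e^{\gamma P(\underline V-V^\pi)}\,\dd p^\pi_s=T^\star\underline V-T^\star V^\pi\ge\underline V-V^\pi-H .
\]
Since $z+H\ge0$, it follows that
\begin{equation}\label{eq:Wz}
W\le z+H,\qquad\text{and hence}\qquad\Phi(W)\le\Phi(z)+(1-\theta)H .
\end{equation}
The function $e^{-\Phi(x)/\theta}$ is affine in $e^x$, so $\int e^{-\Phi(f)/\theta}\,\dd p^\pi_s=e^{-\Phi(z)/\theta}$. The Donsker--Varadhan inequality $\int\psi\,\dd\nu\le\KL(\nu\,\|\,\mu)+\log\int e^\psi\,\dd\mu$, with $\psi=-\Phi(f)/\theta$, gives
\[
\Phi(z)\le\int\Phi(f)\,\dd\nu_s+\theta H'\le\gamma P^\nu\Phi(W)+\theta H' .
\]
The last step is Jensen's inequality together with $\Phi(0)=0$. Thus $(I-\gamma P^\nu)\Phi(W)\le(1-\theta)H+\theta H'$, and we apply $U^\nu$.

\emph{Part (ii).} Take $\theta=\frac12$. Since $x-\vartheta\Phi(x)$ is increasing, the left-hand side is at most $M-\vartheta\Phi(M)$, and $\Phi(M)=\frac12\log(2-e^{-M})\ge(1-e^{-M})/3$. Also $U^\nu H\ge H\ge W-\gamma M$ by \eqref{eq:Wz}, so the left-hand side is at most $M-\vartheta(1-\gamma)M$.
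\end{proof}

The choice $\underline V=V^\star$ will give convergence. The choice $\underline V=V^{\pi_0}$ will keep the discrete iterates in a region where $\alpha$ and $L$ are uniform.

\subsection{The Drift Change Caused by a Value Change}

If the value changes by $Z$, the drift changes by $\gamma\nabla_aPZ$. The next lemma bounds the discounted square of this drift change by a quantity linear in $|(I-\gamma P^\pi)Z|$. Its second step adapts the total-variance argument of \cite{AMK}; see \cite{WZLS} for the combination of that argument with Hellinger distances.

\begin{lemma}[Feedback estimate]\label{lem:feedback}
Let $\pi,\nu\in\Pi$, let $Z$ be a measurable function of the state with $|Z|\le M$, and put $\Gamma(s)=\gamma^2\int|\nabla_aPZ|^2\,\dd\pi_s$. For every $x\in(0,1)$,
\[
U^\nu\Gamma\le C\gamma L_pM\Bigl(\frac{\gamma Mx^2}{1-\gamma}+\log(1/x)\,U^\nu\Bigl[|(I-\gamma P^\pi)Z|+\gamma M\hel^2(\pi,\nu)\Bigr]\Bigr).
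\]
\end{lemma}

\begin{proof}
Fix $s$. Let $m$ and $\sigma^2$ be the mean and variance of $Z$ under $P^\pi(s,\cdot)$.

\emph{Step 1: from the gradient to the variance.} For a measurable set $A$ of states, the gradient of $a\mapsto P(A\mid s,a)$ is $\int(\mathbf 1_A-\frac12)\nabla_ap\,\dd\mathfrak m$, which is $(L_p/2)$-Lipschitz. A nonnegative function $f$ with $\ell$-Lipschitz gradient satisfies $|\nabla f|^2\le2\ell f$. Hence $|\nabla_aP(A\mid s,a)|^2\le L_pP(A\mid s,a)$. Write $Z-m=\int_0^{2M}(\mathbf 1_{Z-m>t}-\mathbf 1_{m-Z>t})\,\dd t$. Splitting the integral at $2Mx$ and using Cauchy--Schwarz on the upper part gives
\[
|\nabla_aPZ|\le\sqrt{2L_p}\int_0^{2M}\!\sqrt{P(|Z-m|>t\mid s,a)}\,\dd t
\le\sqrt{2L_p}\Bigl(2Mx+\sqrt{\tfrac12\log(1/x)\,P[(Z-m)^2]}\Bigr).
\]
Squaring and integrating against $\pi_s$,
\begin{equation}\label{eq:grad-var}
\Gamma\le\gamma^2L_p\bigl(16M^2x^2+2\log(1/x)\,\sigma^2\bigr).
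\end{equation}

\emph{Step 2: summing the variance.} Let $\mu,\mu'$ be the densities of $P^\pi(s,\cdot)$ and $P^\nu(s,\cdot)$. By data processing, their Hellinger distance is at most $h:=\hel(\pi_s,\nu_s)$. The function $F=Z^2-m^2$ satisfies $|F|\le2M|Z-m|$ and $|F|\le M^2$. Integrating it against $\mu'-\mu=2\sqrt\mu(\sqrt{\mu'}-\sqrt\mu)+(\sqrt{\mu'}-\sqrt\mu)^2$ gives
\[
P^\nu Z^2-m^2\ge\sigma^2-4M\sigma h-M^2h^2\ge\tfrac12\sigma^2-9M^2h^2 .
\]
Moreover, $Z(s)^2-\gamma m^2\le Z(s)^2-\gamma^2m^2\le2M|(I-\gamma P^\pi)Z|(s)$. Therefore, as functions of the state,
\[
\tfrac\gamma2\sigma^2\le-(I-\gamma P^\nu)Z^2+2M|(I-\gamma P^\pi)Z|+9\gamma M^2\hel^2(\pi,\nu).
\]
Applying $U^\nu$ turns the first term on the right into $-Z^2\le0$. Combining with \eqref{eq:grad-var} proves the lemma.
\end{proof}

\section{Global Convergence of the WPG Flow}\label{sec:flow}

The flow shows the effect of Lemma~\ref{lem:comparison} without any discretization error. The following rate is that of \cite[Theorem~2]{ZGL} divided by $1-\gamma$.

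\begin{theorem}[Horizon-free rate for \eqref{eq:WPGF}]\label{thm:flow}
Let $\alpha$ be any common log-Sobolev constant of the Gibbs policies along the flow. (One exists by \textup{(F3)} and \textup{(F4)}.) Then, for all $t\ge0$,
\[
E(t)\le E(0)\exp\Bigl(4\sqrt{E(0)/\tau}+4E(0)/\tau-2\tau\alpha t\Bigr).
\]
\end{theorem}

\begin{proof}
Fix $t_0>0$ with $M:=E(t_0)>0$, and let $W_t=V^\star-V_t$. For $t\ge t_0$ we have $0\le W_t\le M$. By (F4), the LSI and \eqref{eq:comparison} with $\nu=\pi=\pi_t$,
\[
-\dot W_t\ge2\alpha\Phi(W_t)\ge2\alpha\bigl(\Phi(M)-(M-W_t)\bigr).
\]
Integrating at each state gives $M-E(t)\ge(1-e^{-2\alpha(t-t_0)})\Phi(M)$. Hence $\dot E(t_0)\le-2\alpha\Phi(M)$ for every $\theta$, wherever $E$ is differentiable. With $y=1-e^{-M}$ we have $\Phi(M)=\theta\log(1+\frac{1-\theta}\theta y)$. The inequality $\log(1+u)\ge u/(1+u)$ and the choice $\theta=\sqrt y/(1+\sqrt y)$ give
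\[
\frac1{\Phi(M)}\le\frac1\theta+\frac1{(1-\theta)y}=(1+y^{-1/2})^2\le4+\frac2{\sqrt M}+\frac1M,
\]
where we used $1/y\le1+1/M$. Thus $\log E+4\sqrt E+4E$ has derivative at most $-2\alpha$ a.e.\ while $E>0$. Integrate from $t_0$, use $E(t_0)\le E(0)$, and let $t_0\downarrow0$.
\end{proof}

\section{Global Convergence of Discrete-Time WPG}\label{sec:discrete}

Section~\ref{sec:main} states the results. Sections~\ref{sec:kl} and~\ref{sec:block} analyze a block of consecutive steps, and Section~\ref{sec:proofs} joins the blocks.

\subsection{Main Convergence Results}\label{sec:main}

Let $\Pi_0:=\{\pi\in\Pi:V^\pi\ge V^{\pi_0}-\tau\}$ and
\[
\Delta:=\esssup V^\star-\essinf V^{\pi_0}+\tau,\qquad L:=\beta+L_r+\frac\gamma2L_p\Delta .
\]
Let $\alpha$ be any common log-Sobolev constant of $p^\pi_s$ for $\pi\in\Pi_0$. By (F3), the drift of each $\pi\in\Pi_0$ is $L$-Lipschitz, and one may always take
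\begin{equation}\label{eq:HS}
\alpha=\frac\beta\tau\exp\Bigl(-\frac{\Delta_r+\gamma\Delta}\tau\Bigr).
\end{equation}
These constants are at least as good as those of \cite[Section~5.1]{ZGL}, where $\Delta$ is replaced by an upper bound. Put
\[
\kappa:=\frac L{\tau\alpha},\qquad\omega:=1+\frac{\gamma E_0}\tau,\qquad\Lambda_\eta:=\log\frac e{\eta L}.
\]
The Poincar\'e and Cram\'er--Rao inequalities give $\kappa\ge1$. For a small absolute constant $c_0$, our step-size condition is
\begin{equation}\label{eq:step}
0<\eta L\le\frac{c_0}\kappa,\qquad\eta L\,\Lambda_\eta^{3/2}\le\frac{c_0}\omega\sqrt{\frac{1-\gamma}{\kappa d}} .
\end{equation}
If it holds for $\eta$, it holds for all smaller positive step sizes.

\begin{theorem}[Global convergence of \eqref{eq:WPG} with second-order error]\label{thm:main}
There are absolute constants $c_0,c_1,C>0$ with the following property. Let Assumptions~\ref{ass:base} and~\ref{ass:smooth} hold, let $\eta$ satisfy \eqref{eq:step}, and put $\lambda=c_1\tau\alpha$. Then the iterates of \eqref{eq:WPG} with $\eta_k\equiv\eta$ are admissible, and for all $k\ge0$,
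\begin{equation}\label{eq:main}
E_k\le4E_0\min\Bigl\{e^{-(1-\gamma)\lambda\eta k},\ e^{E_0/\tau-\lambda\eta k}\Bigr\}+C\,\frac{\tau\kappa d}{1-\gamma}\,(\eta L)^2 .
\end{equation}
\end{theorem}

\begin{corollary}[Iteration complexity]\label{cor:complexity}
Let $\bar\eta$ satisfy \eqref{eq:step}. There is a deterministic nonincreasing step-size schedule such that, for every $\varepsilon\in(0,\tau]$, we have $E_k\le\varepsilon$ whenever
\[
k\ge k_0+C\kappa^{3/2}\sqrt{\frac{d\,\tau}{(1-\gamma)\,\varepsilon}},\qquad k_0:=\frac{C\kappa}{\bar\eta L}\Bigl(\frac{E_0}\tau+\Lambda_{\bar\eta}\Bigr).
\]
For the largest $\bar\eta$ allowed, $k_0=\widetilde O\bigl((1+E_0/\tau)(\kappa^2+\omega\kappa^{3/2}\sqrt{d/(1-\gamma)})\bigr)$, where $\widetilde O$ hides logarithms.
\end{corollary}

By (F1), both results also bound $\tau\esssup_s\KL(\pi_k(\cdot\mid s)\,\|\,\pi^\star_s)$.

\begin{remark}[Comparison with \cite{ZGL}]
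Up to absolute constants, and with $E_0\le\tau$ in the first and last rows, the guarantees compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
&\cite[Theorem 3, Corollary 1]{ZGL}&This paper\\\hline
Largest $\eta L$&$(1-\gamma)^2/(\kappa d)$&$\min\{1/\kappa,\ \Lambda_\eta^{-3/2}\sqrt{(1-\gamma)/(\kappa d)}\}$\\
Rate in $\eta k$&$(1-\gamma)\tau\alpha$&$\tau\alpha$\\
Error at step size $\eta$&$\tau\kappa d\,\eta L/(1-\gamma)^2$&$\tau\kappa d\,(\eta L)^2/(1-\gamma)$\\
Iterations&$\kappa^2d\tau/((1-\gamma)^3\varepsilon)$&$k_0+\kappa^{3/2}\sqrt{d\tau/((1-\gamma)\varepsilon)}$\\\hline
\end{tabular}
\end{center}
Theorem~\ref{thm:main} also covers the earlier theorem, up to absolute constants, when $E_0$ is large. The first term of the minimum in \eqref{eq:main} is the earlier transient. With the choice \eqref{eq:HS} we have $\omega\le1+\log\kappa\le\Lambda_\eta$, so \eqref{eq:step} holds for all $\eta L\le c(1-\gamma)/(\kappa d)$.
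\end{remark}

\paragraph{Proof strategy.} We group the iterations into blocks of total time at most $1/L$, and measure KL divergences to the Gibbs policy at the start of the block. The discretization error of the whole block is then of order $dL^2\eta^2$, which is what \cite{ZGL} pays at every step. The price is that later steps use a different drift. By Lemma~\ref{lem:feedback} and (F2), this costs at most a fixed fraction of the value gained in the block, at every state. Lemma~\ref{lem:comparison} converts the remaining gain into a decrease of the gap.

From now on $\tau=1$, $\delta:=dL^2\eta^2$ and $\Lambda:=\Lambda_\eta$.

\subsection{A Multi-Step KL Estimate}\label{sec:kl}

The next lemma concerns a single action law and is proved in Appendix~\ref{app:euler}. Its Hellinger term is what allows us to apply Lemma~\ref{lem:feedback}.

\begin{lemma}[Perturbed Langevin steps]\label{lem:kl}
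Let $\rho$ be a positive $C^1$ probability density satisfying $\LSI(\alpha)$, such that $b=\nabla\log\rho$ is $L$-Lipschitz. Suppose that $\kappa\eta L\le c$, $\delta\Lambda^2\le c$ and $1\le n\le1/(\eta L)$. Let $\mu_k$ be the law of $X_k$, where
\[
X_{k+1}=X_k+\eta(b+e_k)(X_k)+\sqrt{2\eta}\,\xi_k ,
\]
the $e_k$ are bounded measurable vector fields, and the $\xi_k$ are standard Gaussians, independent of each other and of $X_0$. Put $H_k=\KL(\mu_k\,\|\,\rho)$. If $H_0$ and the second moment of $\mu_0$ are finite, then
\[
H_n+\frac{\hel^2(\mu_0,\mu_n)}{16}\le\Bigl(1-\frac{\alpha(n-1)\eta}{80}\Bigr)H_0+C\delta\bigl(1+\Lambda^2\min\{H_0,1\}\bigr)+C\eta\sum_{k<n}\int|e_k|^2\,\dd\mu_k .
\]
\end{lemma}

\subsection{Stability and Progress over a Block}\label{sec:block}

\begin{proposition}[Block recursion]\label{prop:block}
There are absolute constants $c_0,C_0>0$ and $c_1\in(0,\frac12]$ such that the following holds. Let $\eta$ satisfy \eqref{eq:step}, and put $B=C_0\kappa dL^2/(1-\gamma)$. Then $B\eta^2\le1$. For each $M\in[B\eta^2,\max\{E_0,1\}]$ there is an integer $N=N(M,\eta)\in[2,1/(\eta L)]$ with this property. If $\nu_0\in\Pi_0$ and $E^{\nu_0}\le M$, then the iterates $\nu_1,\dots,\nu_N$ of \eqref{eq:WPG} from $\nu_0$ with step size $\eta$ are admissible, and
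\[
\max_{n\le N}E^{\nu_n}\le2M,\qquad\nu_N\in\Pi_0,\qquad E^{\nu_N}\le M-c_1\alpha\eta N\varphi(M).
\]
\end{proposition}

\begin{proof}
Put $\bar M=\min\{M,1\}$ and
\[
N=\Bigl\lfloor\frac{c_2}{\eta L(1+\Lambda\omega\bar M)}\Bigr\rfloor,\qquad\theta_n=\frac{\alpha(n-1)\eta}{80}.
\]
We choose $c_2\le1$ small, then $C_0\ge1$ large, then $c_0$ small. Condition \eqref{eq:step} gives
\begin{equation}\label{eq:step2}
\frac{\kappa\delta\Lambda^3\omega^2}{1-\gamma}\le c_0^2,\qquad\eta L(1+\Lambda\omega)\le2c_0 .
\end{equation}
Hence $B\eta^2\le1$, $N\ge2$, and the smallness conditions of Lemma~\ref{lem:kl} hold.

We argue by induction on $n\in\{1,\dots,N\}$, assuming that $\nu_k\in\Pi$ and $E^{\nu_k}\le2M$ for $k<n$. Write
\[
Z_k=V^{\nu_k}-V^{\nu_0},\qquad H_k=\KL(\nu_k\,\|\,p^{\nu_0}),\qquad\Gamma_k(s)=\gamma^2\int|\nabla_aPZ_k|^2\,\dd\nu_k(\cdot\mid s).
\]
By (F2),
\begin{equation}\label{eq:Zk}
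(I-\gamma P^{\nu_k})Z_k=H_0-H_k .
\end{equation}
We have $H_0\le M$ by (F1). For $k<n$ we have $|Z_k|\le2M$, and therefore $H_k\le5M$.

\emph{Step 1: one function controls the whole block.} At each state, the drift of step $k$ is $\nabla_a\log p^{\nu_0}+\gamma\nabla_aPZ_k$. Lemma~\ref{lem:kl} gives, for $0\le i<j\le n$,
\begin{equation}\label{eq:ij}
H_j+\frac{\hel^2(\nu_i,\nu_j)}{16}\le(1-\theta_{j-i})H_i+\Xi,\qquad\Xi:=C\delta(1+\Lambda^2\bar M)+C\eta\sum_{k<n}\Gamma_k .
\end{equation}
In particular $H_n$ is bounded. The density $\nu_n$ is a jointly measurable Gaussian mixture and $\log(p^{\nu_0}/\rho_\beta)$ is bounded, so $\nu_n\in\Pi$. Thus \eqref{eq:Zk} also holds for $k=n$. Set
\[
D:=H_0-H_n+2\Xi .
\]
The pair $(0,n)$ in \eqref{eq:ij} gives $D\ge\theta_nH_0+\Xi$ and $H_n\le H_0+\Xi$. For $k<n$, we have $H_0-H_k\ge-\Xi$ from the pair $(0,k)$, and $H_0-H_k+\hel^2(\nu_k,\nu_n)/16\le D-\Xi$ from the pair $(k,n)$. Consequently
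\begin{equation}\label{eq:D}
D\ge\theta_n\max\{H_0,H_n\},\qquad|H_0-H_k|\le D,\qquad\hel^2(\nu_k,\nu_n)\le16D .
\end{equation}

\emph{Step 2: absorbing the motion of the target.} Let $U=U^{\nu_n}$. Since $\Delta\ge E_0+1\ge\max\{M,1\}$, the definition of $L$ gives $\gamma L_pM\le2L\bar M$. Also $1+\gamma M\le2\omega$. Apply Lemma~\ref{lem:feedback} with $\pi=\nu_k$, $\nu=\nu_n$, $Z=Z_k$ and $x=\eta L$. By \eqref{eq:Zk} and \eqref{eq:D},
\[
U\Gamma_k\le CL\Lambda\omega\bar M\Bigl(\frac\delta{1-\gamma}+UD\Bigr).
\]
We sum over $k<n$ and use $n\eta L\Lambda\omega\bar M\le c_2$. For $c_2$ small enough,
\[
2U\Xi\le\tfrac12UD+\mathsf e,\qquad\mathsf e:=\frac{C\delta(1+\Lambda^2\bar M)}{1-\gamma}.
\]
By \eqref{eq:Zk} and \eqref{eq:D} again,
\begin{equation}\label{eq:gain}
Z_n=UD-2U\Xi\ge\frac{\theta_n}2\,U\max\{H_0,H_n\}-\mathsf e .
\end{equation}

\emph{Step 3: closing the induction.} With $c_2$ fixed, $\theta_N\ge\alpha\eta N/160\ge c/(\kappa(1+\Lambda\omega\bar M))$. Using $\bar M\ge B\eta^2=C_0\kappa\delta/(1-\gamma)$ and \eqref{eq:step2},
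\begin{equation}\label{eq:budget}
\frac{\mathsf e}{\theta_N}\le\frac{C\kappa\delta}{1-\gamma}\bigl(1+3\Lambda^3\omega\bar M\bigr)\le C\Bigl(\frac1{C_0}+3c_0^2\Bigr)\bar M\le\frac{\bar M}{24},
\end{equation}
by the choice of $C_0$ and $c_0$. Insert \eqref{eq:gain} into Lemma~\ref{lem:comparison}(ii) with $\pi=\nu_0$ and $\nu=\nu_n$. Take first $\underline V=V^\star$ at level $M$, and then $\underline V=V^{\pi_0}$ at level $1$. Both choices are allowed by (F1). We obtain
\[
E^{\nu_n}\le M-\frac{\theta_n\varphi(M)}6+\mathsf e,\qquad V^{\pi_0}-V^{\nu_n}\le1-\frac{\theta_n\varphi(1)}6+\mathsf e .
\]
By \eqref{eq:budget}, $\mathsf e\le\theta_N\min\{\varphi(M),\varphi(1)\}/12$. So $E^{\nu_n}\le2M$, which closes the induction. For $n=N$, the second inequality gives $\nu_N\in\Pi_0$, and the first gives the claimed decrease with $c_1=1/1920$.
\end{proof}

\subsection{Proofs for Constant and Diminishing Step Sizes}\label{sec:proofs}

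\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start at level $M_0=E_0$. While $M_i\ge B\eta^2$, run a block of $N_i=N(M_i,\eta)$ steps and set $M_{i+1}=M_i-\lambda\eta N_i\varphi(M_i)$. Once the level is below $B\eta^2$, use $M=B\eta^2$ in all later blocks. Proposition~\ref{prop:block} applies to each block in turn. It gives $E_k\le2M_i$ in block $i$ of the first phase, and $E_k\le2B\eta^2$ afterwards.

Since $\varphi(M)\ge(1-\gamma)M$, we have $M_{i+1}\le e^{-(1-\gamma)\lambda\eta N_i}M_i$. The function $\psi(M)=\log(e^M-1)$ is concave with $\psi'(M)=1/(1-e^{-M})$, so also $\psi(M_{i+1})\le\psi(M_i)-\lambda\eta N_i$. Let $n_i=\sum_{j<i}N_j$. Using $M\le e^M-1\le Me^M$, we get
\[
M_i\le E_0\min\bigl\{e^{-(1-\gamma)\lambda\eta n_i},\ e^{E_0-\lambda\eta n_i}\bigr\}.
\]
Within block $i$ we have $\lambda\eta(k-n_i)\le\frac12$, and $2e^{1/2}\le4$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
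Put $\eta(M)=\min\{\bar\eta,\sqrt{M/B}\}$ and $M_0=\max\{E_0,1\}$. Block $i$ consists of $N_i=N(M_i,\eta(M_i))$ steps of size $\eta(M_i)$, and
\[
M_{i+1}=M_i-c_1\alpha\,\eta(M_i)N_i\,\varphi(M_i)\in[M_i/2,M_i).
\]
This schedule does not depend on $\varepsilon$, and $M_i\downarrow0$. By Proposition~\ref{prop:block}, $E_k\le2M_i$ in block $i$. Let $I$ be the first index with $M_I\le\varepsilon/2$. Then $M_I\ge\varepsilon/4$, and $E_k\le\varepsilon$ from block $I$ on. Since $\eta(M)\varphi(M)$ is increasing and $1/\varphi(M)\le1+1/M$,
\[
\sum_{i<I}N_i\le\frac1{c_1\alpha}\int_{\varepsilon/4}^{M_0}\frac{1+1/M}{\eta(M)}\,\dd M\le\frac{M_0+2\Lambda_{\bar\eta}}{c_1\alpha\bar\eta}+\frac{8\sqrt B}{c_1\alpha\sqrt\varepsilon}.
\]
In the last step we split the integral at $B\bar\eta^2\in[(\bar\eta L)^2,1]$. Finally, $\sqrt B/\alpha=\kappa^{3/2}\sqrt{C_0d/(1-\gamma)}$.
\end{proof}

\begin{remark}[Optimal-policy geometry]
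Proposition~\ref{prop:block} uses the LSI only for $p^{\nu_0}$. If $\pi^\star_s$ satisfies $\LSI(\alpha_\star)$ and $E^{\nu_0}\le\tau$, then $p^{\nu_0}_s$ satisfies $\LSI(\alpha_\star/e)$ \cite[Lemma~8(i)]{ZGL}. After finitely many blocks we may therefore replace $\alpha$ by $\max\{\alpha,\alpha_\star/e\}$. So the bound on $\limsup_kE_k$ in \eqref{eq:main} holds with $L/(\tau\alpha_\star)$ in place of $\kappa$.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

The stationary bias of Langevin steps for a Gaussian target is classical \cite[Example~2]{Wib}. The same example limits every step-size schedule, including adaptive ones.

\begin{theorem}[Lower bound for all schedules]\label{thm:lower}
For all $d,\gamma,\beta,\tau$, there are an MDP and an initial policy satisfying Assumptions~\ref{ass:base} and~\ref{ass:smooth}, with $\kappa=1$ and $E_0\le\tau/4$, such that for every sequence of step sizes,
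\[
E_k\ge\frac{\tau d}{8(1-\gamma)\bigl(k+\sqrt{d/(1-\gamma)}\bigr)^2},\qquad k\ge0 .
\]
Hence $E_k\le\varepsilon\le\tau/32$ requires $k\ge\sqrt{d\tau/(32(1-\gamma)\varepsilon)}$. For a constant step size $0<\eta\le1/L$, we have $\lim_kE_k\ge\tau d(\eta L)^2/(32(1-\gamma))$.
\end{theorem}

\begin{proof}
Take one state and $r=0$. Every Gibbs policy equals $\rho_\beta$, so $L=\beta$ and we may take $\alpha=\beta/\tau$. Start from $\pi_0=\mathcal N(0,(1+x_0)(\tau/\beta)I_d)$ with $x_0=\sqrt{(1-\gamma)/d}\le1$. Then $\pi_k=\mathcal N(0,(1+x_k)(\tau/\beta)I_d)$, where
\[
x_{k+1}=(1-\beta\eta_k)^2x_k+(\beta\eta_k)^2,\qquad E_k=\frac{\tau\KL(\pi_k\,\|\,\rho_\beta)}{1-\gamma}=\frac{\tau d\,(x_k-\log(1+x_k))}{2(1-\gamma)}.
\]
The function $x-\log(1+x)$ is increasing on $[0,\infty)$, and it lies between $x^2/4$ and $x^2/2$ on $[0,1]$. Thus $E_0\le\tau/4$. Minimizing over $\eta_k$ gives $x_{k+1}\ge x_k/(1+x_k)$, so $x_k\ge1/(k+1/x_0)$. This proves the bound on $E_k$, and the bound on $k$ follows by rearranging. For a constant step size, $x_k\to\beta\eta/(2-\beta\eta)\ge\eta L/2$.
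\end{proof}

Consider the problems with $E_0\le\tau$ and $\kappa$ bounded by an absolute constant, and let $\varepsilon\le\tau/32$. By Corollary~\ref{cor:complexity} and Theorem~\ref{thm:lower}, the worst-case iteration complexity of \eqref{eq:WPG} on this class lies between
\[
c\sqrt{\frac d{1-\gamma}}\sqrt{\frac\tau\varepsilon}\qquad\text{and}\qquad C\sqrt{\frac d{1-\gamma}}\Bigl(\sqrt{\frac\tau\varepsilon}+\log^{5/2}\frac{ed}{1-\gamma}\Bigr).
\]

\section{Concluding Remarks}

For bounded condition number and initial gap, the iteration complexity of WPG is the square root of dimension times horizon over accuracy, up to logarithms in the burn-in. A one-state Gaussian problem already requires this many iterations, so the Bellman coupling adds no power of these three parameters. We have not determined the optimal dependence on $\kappa$ or on a large initial gap. Like \cite{ZGL}, we assume exact policy evaluation.

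\appendix
\section{Many Steps of the Euler Kernel}\label{app:euler}

This appendix proves Lemma~\ref{lem:kl}, whose hypotheses are in force. In particular $\alpha\le L$, and $\eta L$ and $\delta\Lambda^2$ are as small as we need. Norms $\|\cdot\|_q$, inner products of functions and variances refer to $\rho$, and $\rho(f)=\int f\,\dd\rho$. Matrices carry the Frobenius norm and inner product. For a standard Gaussian $\xi$, let
\[
K_t\phi(x)=\E\,\phi\bigl(x+tb(x)+\sqrt{2t}\,\xi\bigr),\qquad K=K_\eta,\qquad\sigma=\frac{\alpha\eta}{16},\qquad q_j=2+\sigma j,\qquad T=n\eta\le\frac1L .
\]

\begin{proposition}[Approximate hypercontractivity]\label{prop:hyper}
If $g\ge0$ and $\|g\|_2=1$, then
\[
\|K^ng\|_{q_{n-1}}^2+\tfrac18\|K^ng-g\|_2^2\le1+C\delta\bigl(1+\Lambda^2\Var g\bigr).
\]
\end{proposition}

\subsection{Proof of Lemma~\ref{lem:kl} from Proposition~\ref{prop:hyper}}

The law $\mu_n$ has a bounded density and a finite second moment, and $|\log\rho|$ grows at most quadratically. Hence $H_n<\infty$. Put $g=\sqrt{\mu_n/\rho}$, $g_0=\sqrt{\mu_0/\rho}$, $u=K^ng$, $q=q_{n-1}$ and $A=\frac\eta2\sum_{k<n}\int|e_k|^2\,\dd\mu_k$. By the chain rule, the KL divergence of the perturbed path from the unperturbed path with the same initial law is $A/2$. The Donsker--Varadhan inequality, conditionally on $X_0$, gives
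\[
H_n=2\E\log g(X_n)\le\int\log u^2\,\dd\mu_0+A .
\]
We bound the integral in two ways, by Donsker--Varadhan and by $\log x\le x-1$:
\[
\int\log u^2\,\dd\mu_0\le\frac2qH_0+\log\|u\|_q^2,\qquad
\int\log u^2\,\dd\mu_0\le H_0+2\langle u,g_0\rangle-2 .
\]
Note that $2\langle u,g_0\rangle-2=\|u\|_2^2-1-\|u-g_0\|_2^2$. Averaging the two bounds gives
\[
H_n\le\Bigl(\frac12+\frac1q\Bigr)H_0+\|u\|_q^2-1-\frac12\|u-g_0\|_2^2+A .
\]
We have $\frac12+\frac1q\le1-\alpha(n-1)\eta/80$ and $\hel^2(\mu_0,\mu_n)\le2\|u-g\|_2^2+2\|u-g_0\|_2^2$. Proposition~\ref{prop:hyper} therefore yields
\[
H_n+\frac{\hel^2(\mu_0,\mu_n)}{16}\le\Bigl(1-\frac{\alpha(n-1)\eta}{80}\Bigr)H_0+A+C\delta+C\delta\Lambda^2\Var g .
\]
Now $\Var g\le\min\{1,\|g-1\|_2^2\}\le\min\{1,H_n\}$. Since $C\delta\Lambda^2\le\frac12$, the last display gives $H_n\le2(H_0+A+C\delta)$. So $\Var g\le2\min\{H_0,1\}+2A+2C\delta$, and substituting this back proves the lemma.\qed

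\subsection{Reductions and Semigroup Facts}

It suffices to prove Proposition~\ref{prop:hyper} when $b$ is smooth with bounded derivatives of all positive orders, and $g\in C_b^\infty$. Indeed, convolve $\log\rho$ with an even mollifier of radius $\epsilon$ and renormalize. This preserves $L$, changes $b$ by at most $L\epsilon$, and changes $\log\rho$ by at most $L\epsilon^2$. By Holley--Stroock, the new densities have log-Sobolev constants tending to $\alpha$. The homogeneous form of the inequality thus passes to the limit for $g\in C_b^\infty$. Since $K(x,\cdot)$ has a density, it extends to bounded $g$ by bounded a.e.\ approximation, and then to $g\in L^2$ by truncation and Fatou's lemma.

Put $\diver_\rho F=\diver F+b\cdot F$, $\cL=\diver_\rho\nabla$, $S_t=e^{t\cL}$, $S=S_\eta$ and $\sD=K-S$. Both $K_t$ and $S_t$ preserve $C_b^\infty$, and test functions below lie in this class. The semigroup $S_t$ is self-adjoint on $L^2(\rho)$. We use the following standard consequences of the LSI and of the curvature bound $\nabla b\preceq LI$ \cite[Chapters 3--5]{BGL}.
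\begin{enumerate}
\item[(S1)] $\|S_t\|_{q\to q+2\alpha t}\le1$ for $q\ge2$, and $-\cL$ has spectral gap at least $\alpha$.
\item[(S2)] For $0<t\le1/L$, \ $|\nabla S_t\phi|\le e\,S_t|\nabla\phi|$ \ and \ $|\nabla S_t\phi|^2\le2t^{-1}S_t|\phi|^2$. The second bound extends to vector fields by summing over components.
\item[(S3)] $\|\nabla^2\phi\|_2^2\le\|\cL\phi\|_2^2+L\|\nabla\phi\|_2^2$ (Bochner).
\end{enumerate}
We also use the convexity inequality \cite{RX}
\begin{equation}\label{eq:RX}
\|u\|_q^2\le\rho(u)^2+(q-1)\|u-\rho(u)\|_q^2,\qquad q\ge2 .
\end{equation}

\subsection{One Step}

The first lemma follows the R\'enyi interpolation argument of \cite{CELSZ}.

\begin{lemma}[Boundedness]\label{lem:bounded}
For $0\le t\le\eta$ and $q\ge4/3$, \ $\|K_t\|_{q\to q(1+\alpha t/15)}\le2$.
\end{lemma}

\begin{proof}
Let $X_0$ have density $f_0\rho$ with $f_0\in C_c^\infty$, and let $f_t\rho$ be the density of $X_t=X_0+tb(X_0)+\sqrt{2t}\,\xi$. This density and its derivatives are $O(e^{-|x|^2/(8\eta)})$, while $1/\rho=O(e^{L|x|^2})$. These bounds justify the computations below. Write $f=f_t$, $m=4+\alpha t\in[4,5]$, $y=\rho(f^m)$ and $J=\rho(f^{m-2}|\nabla f|^2)$.

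For a test function $\phi$, $\frac\dd{\dd t}\E\phi(X_t)=\E[\cL\phi(X_t)+(b(X_0)-b(X_t))\cdot\nabla\phi(X_t)]$. We apply this with $\phi=f^{m-1}$ and use Young's inequality. Including the derivative of the exponent,
\begin{equation}\label{eq:renyi}
\frac\dd{\dd t}\log\|f\|_m\le\frac{m-1}{2y}\Bigl(-J+\E\bigl[f^{m-1}(X_t)\,|b(X_0)-b(X_t)|^2\bigr]\Bigr)+\frac{\alpha\Ent_\rho(f^m)}{m^2y}.
\end{equation}
By the LSI, the last term is at most $J/(2y)$. Since $tL\le\frac12$,
\[
|b(X_0)-b(X_t)|^2\le L^2|X_t-X_0|^2\le L^2\bigl(8t^2|b(X_t)|^2+16t|\xi|^2\bigr).
\]
The identity $\rho(|b|^2w^2)=-\rho(\diver(bw^2))$ and Young's inequality give $\rho(|b|^2w^2)\le4\rho(|\nabla w|^2)+2dL\rho(w^2)$. We use this with $w=f^{m/2}$. We also use its standard Gaussian case in the variable $\xi$, with $w=f^{(m-1)/2}(X_t)$. This gives
\[
\E[f^{m-1}(X_t)|b(X_t)|^2]\le m^2J+2dLy,\qquad\E[f^{m-1}(X_t)|\xi|^2]\le2t(m-1)^2J+2dy .
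\]
The expectation in \eqref{eq:renyi} is therefore at most $C(L^2t^2J+dL^2ty)$. As $m-1\ge3$ and $tL$ is small, the terms in $J$ have a nonpositive sum. Hence $\|f_t\|_m\le e^{C\delta}\|f_0\|_4\le2\|f_0\|_4$.

By duality and positivity, $\|K_t\|_{m'\to4/3}\le2$, where $m'=m/(m-1)\le4/3$. Jensen's inequality $|K_t\phi|^{q/m'}\le K_t|\phi|^{q/m'}$ gives $\|K_t\|_{q\to4q/(3m')}\le2$. Finally, $4/(3m')=1+\alpha t/(3m)\ge1+\alpha t/15$.
\end{proof}

\begin{lemma}[Local error]\label{lem:local}
For $q\in[2,3]$,
\begin{align}
\|\sD\phi\|_q&\le C\sqrt\delta\,\|\phi\|_q,\label{eq:rough}\\
\|\sD\phi\|_q&\le C\eta^{3/2}L\|\nabla\phi\|_q+C\eta\sqrt\delta\,\|\nabla^2\phi\|_q,\label{eq:smooth}\\
|\rho(\sD\phi)|&\le C\eta\sqrt\delta\,\|\nabla^2\phi\|_2 .\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
The matrix $\nabla b$ is symmetric, with operator norm at most $L$ and Frobenius norm at most $L\sqrt d$. The chain rule gives
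\begin{gather*}
\partial_tK_t\phi=K_t\Delta\phi+b\cdot K_t\nabla\phi,\qquad\nabla K_t\phi=(I+t\nabla b)K_t\nabla\phi,\\
\diver(K_t\nabla\phi)=K_t\Delta\phi+t\langle\nabla b,K_t\nabla^2\phi\rangle .
\end{gather*}
Hence $w_t=K_t\phi-S_t\phi$ satisfies $w_0=0$ and
\begin{equation}\label{eq:w}
\partial_tw_t=\cL w_t-\diver_\rho F_t-G_t,\qquad F_t=t(\nabla b)K_t\nabla\phi,\qquad G_t=t\langle\nabla b,K_t\nabla^2\phi\rangle .
\end{equation}
Testing against $|w_t|^{q-2}w_t$ and using $-|\nabla w|^2+\nabla w\cdot F\le|F|^2/4$ gives $\frac\dd{\dd t}\|w_t\|_q^2\le\|F_t\|_q^2+2\|w_t\|_q\|G_t\|_q$. Therefore
\begin{equation}\label{eq:energy}
\|\sD\phi\|_q\le\sqrt\eta\,\sup_{t\le\eta}\|F_t\|_q+2\eta\sup_{t\le\eta}\|G_t\|_q .
\end{equation}
By Lemma~\ref{lem:bounded}, $\|F_t\|_q\le2\eta L\|\nabla\phi\|_q$ and $\|G_t\|_q\le2\sqrt\delta\|\nabla^2\phi\|_q$. This proves \eqref{eq:smooth}. Integrating \eqref{eq:w} gives $\rho(\sD\phi)=-\int_0^\eta\rho(G_t)\,\dd t$, which proves \eqref{eq:mean}.

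For \eqref{eq:rough}, put $X=x+tb(x)+\sqrt{2t}\,\xi$. Gaussian integration by parts gives
\[
K_t\nabla\phi(x)=\frac{\E[\phi(X)\xi]}{\sqrt{2t}},\qquad G_t(x)=\frac12\E\bigl[\phi(X)\langle\nabla b(x),\xi\xi^\top-I\rangle\bigr].
\]
A unit linear form in $\xi$ has $L^3$ norm at most $C$. The centered quadratic form has $L^3$ norm at most $CL\sqrt d$, as its fourth moment shows. By H\"older's inequality, $|F_t|\le CL\sqrt t\,\Psi$ and $|G_t|\le CL\sqrt d\,\Psi$, where $\Psi=(K_t|\phi|^{3/2})^{2/3}$. Lemma~\ref{lem:bounded} with exponent $2q/3\ge4/3$ gives $\|\Psi\|_q\le2\|\phi\|_q$. Now \eqref{eq:energy} yields \eqref{eq:rough}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hyper}}

Put $v=\Var g$ and $\cE=\langle g,(I-S_T)g\rangle$. The spectral gap and $\alpha T\le1$ give
\begin{equation}\label{eq:gap}
\tfrac12\alpha Tv\le\cE\le v\le1 .
\end{equation}
Let $a_j=\sqrt\delta/j+\eta L/\sqrt j$ and $\zeta=\sqrt\delta\,\Lambda+\eta L\sqrt n$. Then $\sum_{j=1}^na_j\le2\zeta$, and $\zeta\le\sqrt\delta\,\Lambda+\sqrt{\eta L}$ is small.

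\emph{Step 1: the local error after smoothing.} Let $1\le j\le n$, $t=j\eta$, $q\in[2,\frac52]$ and $q'=q+2\sigma j\le3$. Put $Y_s=\nabla S_s\phi$. By (S1) and (S2), $\|Y_s\|_{q'}\le e\|Y_{t/4}\|_q$ for $s\in[t/2,t]$. Since $\partial_sY=\cL Y+(\nabla b)Y$,
\[
Y_t=S_{t/2}Y_{t/2}+\int_{t/2}^tS_{t-s}\bigl((\nabla b)Y_s\bigr)\,\dd s .
\]
The second bound in (S2) and $tL\le1$ then give $\|\nabla Y_t\|_{q'}\le Ct^{-1/2}\|Y_{t/4}\|_q$. By \eqref{eq:smooth}, followed by (S2),
\begin{equation}\label{eq:DSj}
\|\sD S^j\phi\|_{q+2\sigma j}\le Ca_j\sqrt t\,\|\nabla S_{t/4}\phi\|_q\le Ca_j\|\phi\|_q .
\end{equation}
For $j=0$, Lemma~\ref{lem:bounded} and (S1) give $\|\sD\|_{q\to q+2\sigma}\le3$. H\"older's inequality between this bound and \eqref{eq:rough}, which receives weight $q/(2q+2\sigma)\ge\frac13$, gives $\|\sD\|_{q\to q+\sigma}\le C\delta^{1/6}$.

\emph{Step 2: stability and the error in norm.} We use the telescoping identity
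\begin{equation}\label{eq:telescope}
K^m-S^m=\sum_{j<m}K^{m-1-j}\,\sD S^j .
\end{equation}
We claim that $\|K^m\|_{q_i\to q_{i+m}}\le2$ whenever $i+m\le n$. By Step~1, $\sD S^j$ maps $L^{q_i}$ to $L^{q_{i+j+1}}$, and the sum of these norms over $j$ is at most $C(\delta^{1/6}+\zeta)\le\frac12$. The claim follows from (S1) and \eqref{eq:telescope} by induction on $m$.

The spectral theorem gives $t\|\nabla S_{t/4}g\|_2^2\le2\cE$ and $\|(I-S_t)g\|_2^2\le\cE$ for $t\le T$. So the first inequality in \eqref{eq:DSj} gives $\|\sD S^jg\|_{q_j}\le Ca_j\sqrt\cE$ for $j\ge1$. Writing $g=(I-S)g+Sg$ and using \eqref{eq:rough}, we also get $\|\sD g\|_2\le C\sqrt{\delta\cE}$. By \eqref{eq:telescope} and the claim,
\begin{equation}\label{eq:norm-error}
\|(K^m-S^m)g\|_{q_{m-1}}\le C\zeta\sqrt\cE\le\sqrt\cE,\qquad1\le m\le n .
\end{equation}
In particular,
\begin{equation}\label{eq:move}
\|K^ng-g\|_2\le2\sqrt\cE .
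\end{equation}

\emph{Step 3: the error in the mean.} The mean satisfies a better bound than \eqref{eq:norm-error}. We derive it from a discrete Poisson equation and Bochner's inequality, in the spirit of \cite{PW,XZ}. Let $F=\sum_{j<n}K^jg$. Then
\begin{equation}\label{eq:poisson}
(I-S)F=g-K^ng+\sD F,\qquad\text{and so}\qquad\rho(K^ng)-\rho(g)=\rho(\sD F).
\end{equation}
Put $x=\|(I-S)F\|_2$ and $y=\langle F,(I-S)F\rangle^{1/2}$. The function $F^0=\sum_{j<n}S^jg$ satisfies $\langle F^0,(I-S)F^0\rangle\le n\cE$ by the spectral theorem, and $\|F-F^0\|_2\le n\sqrt\cE$ by \eqref{eq:norm-error}. Cauchy--Schwarz gives $y^2\le y\sqrt{n\cE}+n\sqrt\cE\,x$. Hence $y^2\le n(\sqrt\cE+x)^2$, and
\[
\sqrt{\eta L}\,y\le\sqrt\cE+x .
\]
The spectral theorem also gives $\sqrt\eta\,\|\nabla SF\|_2\le y$ and $\eta\|\cL SF\|_2\le x$. By (S3), $\eta\|\nabla^2SF\|_2\le x+\sqrt{\eta L}\,y$. Split $F=(I-S)F+SF$. We apply \eqref{eq:rough} to the first part, and \eqref{eq:smooth} or \eqref{eq:mean} to the second, to obtain
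\[
\|\sD F\|_2\le C\bigl(\sqrt\delta+\sqrt{\eta L}\bigr)(x+\sqrt\cE),\qquad|\rho(\sD F)|\le C\sqrt\delta\,(x+\sqrt\cE).
\]
With \eqref{eq:move} and \eqref{eq:poisson}, the first bound gives $x\le2\sqrt\cE+\frac12(x+\sqrt\cE)$, so $x\le5\sqrt\cE$. The second bound then gives
\begin{equation}\label{eq:mean-error}
|\rho(K^ng)-\rho(g)|\le C\sqrt{\delta\cE}.
\end{equation}

\emph{Step 4: conclusion.} Let $u=K^ng$ and $q=q_{n-1}\le2+\alpha T/16$. By \eqref{eq:mean-error} and Young's inequality, $\rho(u)^2\le1-v+\cE/8+C\delta$. By (S1) and \eqref{eq:norm-error},
\[
\|u-\rho(u)\|_q\le\|S_{T/2}(g-\rho(g))\|_2+C\zeta\sqrt\cE=\sqrt{v-\cE}+C\zeta\sqrt\cE .
\]
The square of the right-hand side is at most $v-\frac78\cE+C\zeta^2v$. By \eqref{eq:RX},
\[
\|u\|_q^2\le1-\tfrac34\cE+(q-2)v+C\zeta^2v+C\delta .
\]
We have $\zeta^2\le2\delta\Lambda^2+2(\kappa\eta L)\alpha T$. By \eqref{eq:gap} and the smallness of $\kappa\eta L$, both $(q-2)v$ and $C(\kappa\eta L)\alpha Tv$ are at most $\cE/8$. Thus $\|u\|_q^2+\frac12\cE\le1+C\delta(1+\Lambda^2v)$, and \eqref{eq:move} completes the proof.\qed

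\end{document}
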